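# Identifying voids and rigid inclusions at finite strain: almost every static load suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** One static experiment determines a void or a rigid inclusion in a linear elastic body. Mowlavi and Kamrin stated that this remains true for all elliptic governing equations, including large-deformation elasticity. We show that the statement fails in 2D and 3D, and we prove uniqueness theorems that hold at arbitrary strain in analytic, strongly elliptic materials, compressible or incompressible. For every smooth arrangement of voids and rigid inclusions, almost every load determines their number, shapes and types: the true arrangement is the only one of largest volume that fits the data on a surface patch. For typical shapes, it is the only one that fits at all. Competing defects need no boundary regularity. We also prove uniqueness of shape under every nondegenerate load for nowhere analytic defects, and under every load for voids in a body with weight.

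Rubbers, gels and soft tissues are often tested far outside the linear range. Reconstructing their interior from one static test presupposes that two different bodies cannot produce the same surface response.

In linear elasticity this is well understood. Ang, Trong and Yamamoto [2] proved uniqueness for planar cavities, and Morassi and Rosset [3,4] obtained uniqueness and stability for cavities and for a rigid inclusion. Mowlavi and Kamrin [1] stated an extension to nonlinear analytic elliptic equations and sketched a proof for smooth defects of known type. Their argument isolates a region between two candidate defects whose boundary is traction-free or moves rigidly, and concludes that this region is unstressed. That step is not valid in finite elasticity, since an everted shell carries stress under zero traction [5–7]. The small-strain uniqueness theorems for the forward problem [8,9] do not repair it, as they exclude the pure traction problem. We know of no earlier complete proof of identifiability for general shapes at finite strain. For the Helmholtz equation, a related obstruction has recently produced counterexamples [10].

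In the present paper, we avoid the region between the candidates and study a small piece of its boundary. A traction-free or rigid surface satisfies $n$ scalar conditions, whereas its position is described by one function. We prove that, for almost every load, no such surface exists anywhere inside the material. This holds at all nonzero load levels and on all branches of regular equilibria at once, including unstable branches and bifurcation points.

Several ingredients come from earlier work. Honda, Nakamura and Sini [11] used nonanalyticity of the boundary to identify obstacles for linear scalar equations. Alberti et al. [12] and Harrach [13] used random measurements to identify finitely parametrized unknowns; our competitors form an infinite-dimensional class. Our proof combines Runge duality [14] with transversality arguments in the manner of Smale and Uhlenbeck [15,16]. A related combination appears in [17].

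## Results

### Problem formulation

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded domain with smooth connected boundary. Measurements are taken on a nonempty open real-analytic piece $\Gamma\subset\partial\Omega$. Smooth means $C^\infty$, and $\nu$ denotes a unit normal.

**Material.** The deformation $y$ and pressure $p$ satisfy
$$\operatorname{div}S=0,\qquad S=DW(\nabla y)-p\operatorname{cof}\nabla y,\qquad \nabla y\in\mathcal O,\tag{1}$$
with either $p=0$ (compressible case) or $\det\nabla y=1$ (incompressible case). The set $\mathcal O$ is open in $\{\det F>0\}$ or $\{\det F=1\}$, respectively. It contains $SO(n)$ and the segment joining any two of its elements whose difference has rank one. The known energy $W$ is frame indifferent and analytic near $\mathcal O$, with $DW=0$ on $SO(n)$. It is strongly elliptic:
$$D^2W(F)[a\otimes\nu,a\otimes\nu]>0\qquad(F\in\mathcal O,\ a\ne0,\ |\nu|=1).\tag{2}$$
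In the incompressible case, (2) is required only when $a\cdot(\operatorname{cof}F)\nu=0$. Anisotropy is allowed. The incompressible neo-Hookean material of [1] qualifies with $\mathcal O=\{\det F=1\}$.

**Bodies and states.** A *body* is specified by disjoint, possibly empty, compact sets $V,K\subset\Omega$, the voids and the rigid inclusions. We require that $D=V\cup K$ be the closure of its interior, that $B=\Omega\setminus D$ be connected, and that $K$ have at most countably many components.

A *state* of the body is a solution of (1), smooth in $B\cup\Gamma$, with two further properties. First, $y$ extends continuously to $B\cup K$ and is a rigid motion on each component of $K$. Second, $S$ is integrable near $V$ and
$$\int_B S:\nabla\varphi=0\tag{3}$$
for all bounded $\varphi\in C^\infty(B;\mathbb R^n)$ that have bounded gradient and vanish near $K\cup\partial\Omega$. This is the weak form of the traction-free condition. The *data* of a state are $y|_\Gamma$ and $S\nu|_\Gamma$. Primes refer to a second body made of the same material.

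A state is *regular under the load $g$* if:

- $\partial D$ is smooth, $(y,p)$ is smooth on $\overline B$, and $\nabla y(\overline B)\subset\mathcal O$;
- $S\nu=g$ on $\partial\Omega$, and each rigid inclusion bears zero resultant force and moment;
- the linearized traction condition is complementing [18] on $\partial\Omega\cup\partial V$.

The last requirement says that the boundary value problem is elliptic. We assume neither stability nor uniqueness of the state.

**Loads.** Fix any smooth load $g_0$ that has zero resultant and is analytic on $\Gamma$. Fix a smooth cutoff $\gamma\ge0$ on $\partial\Omega$ equal to 1 on $\Gamma$. Enumerate the nonconstant vector monomials $x^\alpha e_i$ as $P_1,P_2,\dots$, and set
$$h_j=\gamma\,(P_j-\overline{P_j}),\qquad g_\xi=g_0+\sum_{j\ge1}\varepsilon_j\xi_jh_j.\tag{4}$$
The bar denotes the $\gamma$-weighted mean on $\partial\Omega$, and the $\xi_j$ are independent and uniform in $[-1,1]$. The $\varepsilon_j>0$ are any numbers with $\sum_j\varepsilon_j\max_{z\in\mathbb C^n,|z|\le j}|P_j(z)|<\infty$. Then $g_\xi$ is smooth, has zero resultant and is analytic on $\Gamma$. The perturbation of $g_0$ can be arbitrarily small and confined to a neighborhood of $\overline\Gamma$.

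We call a set *nowhere analytic* if it contains no piece of real-analytic hypersurface. A typical smooth boundary, in the sense of Baire category, has this property.

**Theorem 1.** *Fix a body with smooth $\partial D$. For almost every $\xi$, the following holds for all $\tau\neq0$ and all regular states $y$ under the load $\tau g_\xi$. If a state $y'$ of any body has the same data as $y$, then:*

*(a) $D'\subset D$ and $y'=y$ in $B$.*

*(b) Either $|D'|<|D|$, or $V'=V$ and $K'=K$.*

*(c) If $\partial D$ is nowhere analytic, then $V'=V$ and $K'=K$.*

Thus one rule recovers every smooth body with probability one: among the bodies that fit the data, choose the one containing the least elastic material. In particular, the solution is unique among bodies with the correct volume.

Two results need no randomness. Call a state *nondegenerate* if $y$ is not a rigid motion and $\operatorname{rank}S\ge n-1$ somewhere in $B$. The rank condition excludes only zero stress in 2D, and only everywhere uniaxial stress in 3D.

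**Theorem 2.** *Let two states have the same data, with $y|_\Gamma$ analytic.*

*(a) If $y$ is nondegenerate and $\partial D,\partial D'$ are nowhere analytic, then $D=D'$.*

*(b) Suppose instead that a constant body force $b\ne0$ acts, so that $\operatorname{div}S+b=0$ and the right side of (3) is $\int_Bb\cdot\varphi$. If $K=K'=\emptyset$, $\partial D$ is smooth and $(y,p)$ is smooth on $\overline B$, then $D=D'$.*

### General framework

A *wall* of a state is a piece of analytic hypersurface inside $B$ on which either $S\nu=0$ or $y$ agrees with a rigid motion. Theorem 1 rests on two propositions, proved in the Supplementary information.

**Proposition 1.** *Let two states have the same data, with $y$ nondegenerate and $y|_\Gamma$ analytic. If $B\cap D'\neq\emptyset$, then $\partial D'$ contains a wall of $y$.*

**Proposition 2.** *Fix a body with smooth $\partial D$. For almost every $\xi$, every regular state under any load $\tau g_\xi$, $\tau\ne0$, has no wall and satisfies $\det S\not\equiv0$.*

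### Prototypical examples

Exceptional loads do exist, even at small strain.

**Theorem 3.** *In each case below, two different bodies have regular states with the same displacement and the same nonzero traction on all of $\partial\Omega$. The boundaries and states are analytic, $y$ is injective and orientation preserving, and $\nabla y$ is as close to $SO(n)$ as desired.*

*(a) The material is incompressible neo-Hookean, $\Omega$ is a ball in $\mathbb R^n$, and the voids are concentric balls of different radii.*

*(b) The material is any compressible isotropic one as above whose linear elasticity tensor is positive definite, $\Omega\subset\mathbb R^3$ is a ring, and one body is solid while the other is hollow. Here $y$ is joined to the identity through embeddings.*

Case (a) contradicts the theorem of [1] for the nonlinear material used there. Case (b) shows that the failure does not require material to pass through itself.

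## Discussion

Compared with the argument in [1], Theorem 1 is valid at finite strain, allows voids and rigid inclusions to coexist, and recovers their types. It also admits competitors with rough boundaries and infinitely many components, which suits topology optimization. Theorem 3 shows that "almost every" cannot be replaced by "every", and that Theorem 2(b) fails when $b=0$.

Theorem 1 concerns whichever regular states exist. If there is one under $g_0$ whose linearization has only translations in its kernel, then Lemma 3 below and the implicit function theorem provide one under every $g_\xi$, for small enough $\varepsilon_j$.

Some limitations remain. The exceptional set of loads depends on the true body. When $\partial D$ has an analytic piece, Theorem 1 distinguishes the true body from competitors with strictly smaller defects by volume, but does not prove that such competitors are absent. We do not treat deformable inclusions, cracks or stability under noise.

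## Materials and methods

We use two classical results for systems that are elliptic in the sense of Douglis and Nirenberg.

**Analyticity** [19, Ch. 6]. A smooth solution of an analytic elliptic system, linear or nonlinear, is analytic in the interior. It is analytic up to any analytic boundary piece on which it satisfies analytic complementing boundary conditions. Under (2), the displacement condition is always complementing.

**Fredholm alternative** [18; 20, Ch. 4]. A linear elliptic problem with smooth coefficients and complementing boundary conditions on a smooth bounded domain is Fredholm between the usual Sobolev spaces. Its solutions are smooth when the data are smooth. Its index is zero if it is formally self-adjoint with respect to Green's formula.

# Supplementary information

## I. Uniqueness of solutions

### A. Useful lemmas

Linearize (1) at a solution with $F=\nabla y$. For an increment $(v,q)$ of $(y,p)$, written simply $v$, put
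$$T(v)=\mathsf A\nabla v-q\operatorname{cof}F,\qquad t(v)=T(v)\nu,\qquad \mathcal Lv=(\operatorname{div}T(v),\ \operatorname{cof}F:\nabla v),$$
where $\mathsf A=D^2W(F)-pD^2\det(F)$. In the compressible case, the pressure and the constraint are deleted throughout.

Let $\omega=(\operatorname{cof}F)\nu$ and
$$\mathsf M(a,q)=\big(\mathsf A(a\otimes\nu)\nu-q\omega,\ \omega\cdot a\big).$$
Since $\det(F+a\otimes\nu)=\det F+a\cdot\omega$ is affine in $a$, condition (2) shows that $\mathsf M(a,q)=0$ forces $a=0$, and then $q=0$. So $\mathsf M$ is invertible for every $\nu$. Hence (1) is elliptic and every state is analytic in $B$.

**Lemma 1 (Cauchy problem).** *Let $\Sigma$ be a smooth hypersurface.*

*(a) For a solution of (1) that is smooth up to $\Sigma$, the values of $y$ and $S\nu$ on $\Sigma$ determine the Taylor series of $(y,p)$ there. Likewise, $v$ and $t(v)$ determine the Taylor series of a solution of $\mathcal Lv=0$.*

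*(b) Let $x\in\Sigma\subset B$. Any smooth values of $v$ and $t(v)$ on $\Sigma$ near $x$ are attained by a smooth $v$ such that $\mathcal Lv$ vanishes at $x$ to any prescribed finite order.*

*Proof.* Use normal coordinates. On $\Sigma$,
$$(t(v),\operatorname{cof}F:\nabla v)=\mathsf M(\partial_\nu v,q)+\text{terms determined by }v|_\Sigma,$$
and for $j\ge1$,
$$\big(\partial_\nu^{j-1}\operatorname{div}T(v),\ \partial_\nu^j(\operatorname{cof}F:\nabla v)\big)=\mathsf M(\partial_\nu^{j+1}v,\partial_\nu^jq)+\cdots.\tag{5}$$
The omitted terms involve only lower normal derivatives and their tangential derivatives. These relations can be solved successively, in exactly one way. This proves (b) and the linear part of (a).

The differentiated nonlinear equations also have the form (5), so it remains to determine $(\nabla y,p)$ on $\Sigma$. Two candidate gradients satisfy $F'=F+a\otimes\nu$. They share the same $\omega$, and $a\cdot\omega=0$ in the incompressible case. Taking the product of the equal tractions with $a$ gives
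$$\int_0^1D^2W(F+\lambda a\otimes\nu)[a\otimes\nu,a\otimes\nu]\,d\lambda=0.$$
By (2), $a=0$, and then $p=p'$. ∎

**Lemma 2 (continuation).** *Let two states have the same data, with $y|_\Gamma$ analytic. Then $(y,p)=(y',p')$ in the component $G$ of $B\cap B'$ adjacent to $\partial\Omega$. This also holds with a constant body force.*

*Proof.* Both solutions satisfy an analytic displacement condition, so both are analytic up to $\Gamma$. Their Taylor series agree there by Lemma 1(a), whose proof is unaffected by a body force. The identity theorem completes the proof. ∎

A regular state under $\tau g_\xi$ satisfies an analytic complementing traction condition on $\Gamma$. It is therefore analytic up to $\Gamma$, and Lemma 2 applies to it.

### B. Setup

Assume the hypotheses of Proposition 1. Let $\chi$ be the indicator function of $G$, and let $Z$ be the support in $B$ of the distribution $\nabla\chi$. Since $D'$ is the closure of its interior, $\chi$ vanishes on a nonempty open subset of $B$. As $B$ is connected, $Z\neq\emptyset$. Moreover,
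$$Z\subset B\cap\partial G\subset\partial D',$$
so $Z$ has empty interior. Choose a ball $U\subset B$, centered on $Z$, that meets only one of $V'$ and $K'$.

### C. Proof of Proposition 1

#### 1. Void

Suppose $U\cap K'=\emptyset$. The function $\chi$ is locally constant on $U\cap B'$. Hence, for $\varphi\in C_c^\infty(U;\mathbb R^n)$, the field $\chi\varphi$ is admissible in (3) for the second body. Since $S'=S$ in $G$, we obtain $\operatorname{div}(\chi S)=0$, that is,
$$S\nabla\chi=0\quad\text{in }U.\tag{6}$$
Thus $\chi$, and with it $Z\cap U$, is invariant under the local flows of the rows of $S$, which are analytic vector fields.

If $n-1$ rows are independent at some point of $Z\cap U$, composing their flows produces an analytic hypersurface $\Sigma\subset Z$. Every row is tangent to $\Sigma$, since otherwise $Z$ would have interior points. Hence $S\nu=0$ on $\Sigma$, and $\Sigma$ is the required wall.

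Otherwise, all minors of $S$ of size $n-1$ vanish on $Z\cap U$. By nondegeneracy, one of them, $f$, is not identically zero in $B$.

#### 2. Rigid inclusion

Suppose $U\cap V'=\emptyset$. The countably many closed components of $K'$ cover $Z\cap U$. By Baire's theorem, we may replace $U$ with a smaller ball centered on $Z$ so that one component covers $Z\cap U$. Let $r$ be its rigid motion. Every point of $Z$ is a limit of points of $G$, so
$$y=r\quad\text{on }Z\cap U.\tag{7}$$
By nondegeneracy, some component $f$ of $y-r$ is not identically zero.

#### 3. Conclusion

In both remaining cases, an analytic function $f\not\equiv0$ vanishes on $Z\cap U$. Choose $x\in Z\cap U$ where its order of vanishing $m\ge1$ is least. Some derivative $f_1$ of order $m-1$ has $\nabla f_1(x)\ne0$, and by minimality $f_1$ vanishes on $Z\cap U$. Near $x$, therefore, $Z$ lies in the analytic hypersurface $\Sigma=\{f_1=0\}$.

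On each side of $\Sigma$, the function $\chi$ is almost everywhere constant. The two constants differ because $x\in Z$. So $Z=\Sigma$ near $x$, and $\nabla\chi$ is $\pm\nu$ times surface measure there. By (6) or (7), $\Sigma$ is a wall. ∎

### D. Proof of Theorems 1 and 2

*Theorem 1.* Take $\xi$ as in Proposition 2, which is proved in Sections II and III. Then $y$ has no wall. In particular it is not a rigid motion, so it is nondegenerate. Proposition 1 gives $B\cap D'=\emptyset$. Hence $G=B$, which proves (a).

If $D'\ne D$, then $(\operatorname{int}D)\setminus D'$ is open and nonempty, so $|D'|<|D|$. Suppose $D'=D$ and some component $C$ is a void in one body and rigid in the other. Then $S\nu=0$ and $y=r$ on $\partial C$, for a rigid motion $r$. By Lemma 1(a), $(y,p)$ has the same Taylor series on $\partial C$ as the solution $(r,0)$. The two glue to a smooth, hence analytic, solution in $B\cup C$. So $y=r$ in $B$, a contradiction. This proves (b).

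Finally, $y'$ is nondegenerate because it extends $y$. If $D'\neq D$, Proposition 1 with the bodies exchanged places an analytic hypersurface in $\partial D$. Together with (b), this proves (c). ∎

*Theorem 2(a).* Both states are nondegenerate, since they are analytic and agree in $G$. Proposition 1, applied in both directions, gives $D'\subset D$ and $D\subset D'$. ∎

*Theorem 2(b).* For $\varphi\in C_c^\infty(B;\mathbb R^n)$, test the first state with $\varphi$ and the second with $\chi\varphi$. Subtracting gives
$$\int_{B\setminus G}S:\nabla\varphi=\int_{B\setminus G}b\cdot\varphi.$$
Since $B\setminus G$ stays away from $\partial\Omega$, this holds for every smooth $\varphi$ vanishing near $D$. Take $\varphi=\beta(d/\delta)b$, where $d=\operatorname{dist}(\cdot,D)$ and $\beta$ is smooth, zero below 1 and one above 2. If $D=\emptyset$, take $\varphi=b$.

The traction-free condition gives $S\nabla d=O(d)$, so the left side is $O(\delta)$ as $\delta\to0$. The right side tends to $|b|^2|B\setminus G|$. Hence $|B\setminus G|=0$, which forces $D'\subset D$ and $G=B$.

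Now test both states with a field in $C_c^\infty(\Omega;\mathbb R^n)$ equal to $b$ near $D$. The stress integrals coincide, so $|b|^2|D\setminus D'|=0$. Thus $D=D'$. ∎

## II. Linearized governing equations

Fix a body with smooth $\partial D$ and an integer $s>n/2+3$. Let $\mathcal Y$ be the set of $(y,p)\in H^s(B)\times H^{s-1}(B)$ such that $\nabla y(\overline B)$ lies in the open set where $W$ is analytic and $y$ is rigid on $\partial C$ for each component $C$ of $K$. Since the trace map is onto, $\mathcal Y$ is a separable Hilbert manifold. Its tangent vectors satisfy $v=A_Cy+c_C$ on $\partial C$, with $A_C$ skew. Define the smooth map
$$E(y)=\Big(\operatorname{div}S,\ \det\nabla y-1,\ S\nu|_{\partial\Omega\cup\partial V},\ \Big(\int_{\partial C}S\nu,\int_{\partial C}S\nu\wedge y\Big)_C\Big),$$
with $\nu$ pointing out of $B$. Its target $\mathcal X$ is the product of $H^{s-2}$, $H^{s-1}$, $H^{s-3/2}$ and a finite-dimensional space.

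By the divergence theorem, $E$ takes values in a subspace $\mathcal X_0$ of codimension $n$, on which the integral of the first entry equals the total boundary force. We regard a load with zero resultant as an element of $\mathcal X_0$ with all other entries zero. A regular state under $g$ then satisfies $E(y)=g$.

For the rest of this section, fix a regular state under some $\tau g_\xi$. Put $\mathcal P=DE(y)$ and $\mathcal N=\ker\mathcal P$, and let $H$ be the linear span of the $h_j$. The space $\mathcal N$ contains the translations. We also note that, for continuous $w$,
$$\int_{\partial\Omega}h\cdot w=0\ \text{ for all }h\in H\quad\Longrightarrow\quad w\text{ is constant on }\Gamma.\tag{8}$$
Indeed, $\gamma(w-\overline w)$ is then orthogonal to all polynomial fields.

**Lemma 3.** *The operator $\mathcal P:T_y\mathcal Y\to\mathcal X_0$ is Fredholm of index $n$. Its range is the annihilator of $\mathcal N$ under the pairing (9) below, and $\operatorname{ran}\mathcal P+H=\mathcal X_0$.*

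*Proof.* The symmetry of $\mathsf A$ gives Green's formula
$$\langle\mathcal Lv,w\rangle-\langle v,\mathcal Lw\rangle=\int_{\partial B}\big(t(v)\cdot w-t(w)\cdot v\big),$$
where the brackets include the pressure components. So the problem with clamped inclusions has index zero. Freeing the inclusions adds equally many unknowns and equations. Thus $\mathcal P$ has index zero into $\mathcal X$, and index $n$ into $\mathcal X_0$.

The linearized force on $C$ is $a_C=\int_{\partial C}t(v)$. The linearized moment, as a functional on skew matrices $A'$, is
$$\mu_C(A')=\int_{\partial C}\big(t(v)\cdot A'y+S\nu\cdot A'v\big).$$
Let $w\in\mathcal N$, with $w=A'_Cy+c'_C$ on $\partial C$. Then
$$\int_{\partial C}\big(t(v)\cdot w-t(w)\cdot v\big)=a_C\cdot c'_C+\mu_C(A'_C)-\int_{\partial C}S\nu\cdot(A'_Cv-A_Cw).$$
The last integral vanishes, because $A'_Cv-A_Cw=[A'_C,A_C]y+\text{const}$, the commutator is skew, and $C$ is in equilibrium. Hence
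$$\langle\mathcal Lv,w\rangle-\int_{\partial\Omega\cup\partial V}t(v)\cdot w-\sum_C\big(a_C\cdot c'_C+\mu_C(A'_C)\big)=0.\tag{9}$$
These are $\dim\mathcal N$ independent conditions on $\mathcal Pv$. As the index into $\mathcal X$ is zero, they characterize the range.

If $w\in\mathcal N$ also annihilates $H$, then by (8) it differs from a translation by a solution with zero Cauchy data on $\Gamma$. That solution is analytic in $B\cup\Gamma$, so it vanishes by Lemma 1(a). Thus the annihilator of the closed subspace $\operatorname{ran}\mathcal P+H$ consists of the translations, and these define $\mathcal X_0$. ∎

**Lemma 4 (Runge property).** *Let $x_i$ be finitely many distinct points of $B$, let $\Sigma_i$ be smooth hypersurfaces through them, and let $k\ge0$. As $v$ ranges over $\mathcal P^{-1}(H)$, the Taylor coefficients of order at most $k$ of $(v,t(v))|_{\Sigma_i}$ at the points $x_i$ jointly take all possible values.*

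*Proof.* Otherwise, a nontrivial linear combination $\ell$ of these coefficients vanishes on $\mathcal P^{-1}(H)$, a space of smooth fields containing $\mathcal N$. View $\ell$ as a distribution supported at the $x_i$. An elliptic parametrix gives a distribution $w_0$, compactly supported in $B$ and smooth away from these points, with $\ell-\mathcal Lw_0\in C_c^\infty(B)$.

This remainder annihilates $\mathcal N$. By Lemma 3, it equals $\mathcal Lw_1$ for a smooth $w_1$ satisfying all the homogeneous boundary conditions. Put $w=w_0+w_1$, so that $\mathcal Lw=\ell$.

Whenever $\mathcal Pv=h\in H$, the boundary computation in Lemma 3 gives
$$0=\ell(v)=-\int_{\partial\Omega}h\cdot w.$$
So $w$ annihilates every $h\in H$ that is orthogonal to $\mathcal N$. Since $\mathcal N$ has finite dimension, we can subtract an element of $\mathcal N$ so that $w$ annihilates all of $H$. By (8), after also subtracting a translation, $w=0$ and $t(w)=0$ on $\Gamma$. Analyticity and Lemma 1(a) now give $w=0$ in the connected set $B\setminus\{x_i\}$.

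Thus $w$ is a distribution of finite order supported at the $x_i$. By Lemma 1(b) and a cutoff, there is $v\in C_c^\infty(B)$ with $\ell(v)\ne0$ such that $\mathcal Lv$ vanishes beyond that order at each $x_i$. Then $\ell(v)=\langle w,\mathcal Lv\rangle=0$, a contradiction. ∎

## III. Effect of the random load

We now prove Proposition 2.

### A. Reduction to finitely many equations

We show that a regular state violating the proposition solves one of finitely many systems $\mathcal J(y,\zeta)=0$ with values in $\mathbb R^d$. Here $\zeta$ ranges over a finite-dimensional manifold $\Lambda$, includes $\tau\neq0$ as a coordinate, and
$$d>n+\dim\Lambda.\tag{10}$$

*Walls.* A wall is locally a graph over one of the $n$ coordinate hyperplanes. Choose a base point $x'_0\in\mathbb R^{n-1}$, and replace the graph function by its Taylor polynomial $\pi$ of degree $k+1$. Along the graph of $\pi$, all Taylor coefficients of order at most $k$ at $x'_0$ vanish, either for $S\nu$ or for $y-r$ with $r$ a rigid motion. Let $\mathcal J$ list these coefficients, with $\zeta=(\tau,x'_0,\pi,r)$ and the base point of the graph in $B$. Writing $m_k=\binom{k+n-1}{n-1}$, we have
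$$d=nm_k,\qquad\dim\Lambda=n+m_{k+1}+\tfrac12n(n+1).$$
Since $m_{k+1}/m_k\to1$ and $n\ge2$, (10) holds for large $k$. Fix such a $k$ and take $s>n/2+k+3$, so that $\mathcal J$ is $C^1$ on $\mathcal Y\times\Lambda$.

*Singular stress.* Fix distinct points $x_1,\dots,x_{n+2}\in B$. If $\det S\equiv0$, there are unit vectors $\nu_i$ with $S(x_i)\nu_i=0$. Let $\mathcal J$ list the vectors $S(x_i)\nu_i$, with $\zeta=(\tau,\nu_1,\dots,\nu_{n+2})$. Then $d-\dim\Lambda=n+1$, so (10) holds again.

In each case, Lemma 4 shows that $D_y\mathcal J$ maps $\mathcal P^{-1}(H)$ onto $\mathbb R^d$ at every regular state under a load $\tau g_\xi$.

### B. Dimension count

Fix one of these systems and define
$$\Phi(y,\zeta,\xi)=\big(E(y)-\tau g_\xi,\ \mathcal J(y,\zeta)\big)\in\mathcal X_0\times\mathbb R^d.$$
Consider a zero of $\Phi$ at which $y$ is regular. The map
$$(v,h)\mapsto(\mathcal Pv-\tau h,\ D_y\mathcal J\,v),\qquad v\in T_y\mathcal Y,\ h\in H,$$
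is onto. Indeed, Lemma 3 lets us match the first entry, and Lemma 4 lets us correct the second without changing the first. Also, $D_y\Phi$ is Fredholm of index $n-d$. Hence finitely many $h_j$ suffice: for some $N$, the derivative of $\Phi$ in $(y,\xi_1,\dots,\xi_N)$ is onto. This derivative depends only on $(y,\zeta)$, so it stays onto, with the same index, in an open neighborhood $\mathcal U$ of that pair.

Fix the coordinates $\xi_j$ with $j>N$. By the implicit function theorem, the zeros of $\Phi$ in $\mathcal U\times\mathbb R^N$ form a second countable $C^1$ manifold, possibly empty, of dimension
$$n-d+\dim\Lambda+N<N.$$
Its projection to $\mathbb R^N$ is therefore Lebesgue null.

The set of $\xi\in[-1,1]^{\mathbb N}$ for which $\Phi(\cdot,\cdot,\xi)$ has a zero in $\mathcal U$ is the projection of a closed subset of a Polish space. It is thus measurable for the completed product measure, and Fubini's theorem shows that it is null.

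Since $\mathcal Y\times\Lambda$ is second countable, countably many such neighborhoods cover all pairs $(y,\zeta)$ arising from zeros with $y$ regular. The union of the corresponding null sets, over the finitely many systems, is null. This proves Proposition 2. ∎

## IV. Everted bodies

We finally prove Theorem 3. In both constructions, $(\nabla y,p)$ is close to $SO(n)\times\{0\}$. The traction condition is complementing in the unstressed state, and hence nearby.

### A. Shells

This example uses the classical eversion [5–7]. Take $W=\frac\mu2(|F|^2-n)-\mu(\det F-1)$ with $\mu>0$; the last term only shifts the pressure. With $\Pi$ a reflection in a hyperplane, set
$$y(x)=\rho\,\frac{\Pi x}{R},\qquad R=|x|,\qquad\rho=(2-R^n)^{1/n}.$$
This map is injective for $0<R<2^{1/n}$, satisfies $\det\nabla y=1$, and has $\nabla y\in SO(n)$ at $R=1$. The hoop stretch is $\lambda=\rho/R$, and the radial Cauchy stress is $\sigma=\mu\lambda^{2-2n}-\mu-p$. For radial $p$, equilibrium reduces to
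$$\frac{d\sigma}{d\rho}=\frac{(n-1)\mu}{\rho}\big(\lambda^2-\lambda^{2-2n}\big).$$
Define $p$ by solving this equation with $\sigma(1)=-\delta$. The right side has the sign of $\rho-1$. So for small $\delta>0$, $\sigma$ vanishes at two reference radii $R_1<1<R_2$, both tending to 1 as $\delta\to0$, and is positive for $R>R_2$.

Let $\Omega$ be a ball of radius slightly above $R_2$. The same pair $(y,p)$ is a state of the body with void $\{R\le R_1\}$ and of the body with void $\{R\le R_2\}$. Its outer traction is nonzero. ∎

### B. Rings

We roll a thin ring through half a turn. In a cylindrical frame $(e_r,e_\theta,e_3)$, write $x=(\kappa^{-1}+z_1)e_r+z_2e_3$, and let $T_\rho=\{|z|<\rho\}$. On $T_1$ we seek
$$y=\Big(\frac{1+c}{\kappa}-z_1-u_1(z)\Big)e_r-\big(z_2+u_2(z)\big)e_3.$$
By isotropy and frame indifference, the energy is proportional to
$$\mathcal E_\kappa(u,c)=\int_{|z|<1}W\big(\operatorname{diag}(I+\nabla u,\lambda)\big)(1+\kappa z_1)\,dz,\qquad\lambda=\frac{1+c-\kappa(z_1+u_1)}{1+\kappa z_1}.$$
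This expression is smooth through $\kappa=0$. Restrict to $c\in\mathbb R$ and $u\in C^{2,\alpha}$ with $u_1$ even in $z_2$, $u_2$ odd in $z_2$, and $\int u_1=0$.

At $\kappa=0$, the point $(0,0)$ is critical. The restricted class contains no nonzero infinitesimal rigid motion, so Korn's inequality makes the second variation coercive in $H^1\times\mathbb R$. By the Lax–Milgram theorem and Schauder theory, the linearized Euler–Lagrange system, with a multiplier for the mean constraint, is invertible within this symmetry class. The implicit function theorem gives a solution $(u,c)=O(\kappa)$. For $\kappa>0$ the multiplier is zero, since $\mathcal E_\kappa$ is invariant under $(u_1,c)\mapsto(u_1+a,c+\kappa a)$.

The azimuthal equations hold by isotropy. Thus $y$ solves (1) in $T_1$ with $S\nu=0$ on $\partial T_1$. It is stressed, because $\partial_{z_1}\lambda=-2\kappa+O(\kappa^2)\neq0$ and, near $SO(3)$, the stress vanishes only on $SO(3)$.

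By elliptic regularity and boundary analyticity, $y$ extends as an axisymmetric solution to $T_{\rho_0}$ for some $\rho_0>1$, with $\nabla u$ still $O(\kappa)$. It is an embedding. Scaling $(u,c)$ to zero and then rotating the cross-sections back joins it to the identity through embeddings. For $1<\rho<\rho_0$, the solid ring $T_\rho$ and the hollow ring $T_\rho\setminus\overline{T_1}$ therefore have the same data.

It remains to choose $\rho$ so that the traction is nonzero. Suppose it vanishes for all $\rho\in(1,\rho_0)$, and let $\phi$ be the polar angle of $z$. In this shell,
$$S=a\otimes e_\phi+\sigma\,e_\theta\otimes e_\theta,$$
where $a$ is parallel to $\partial_\phi y$ because $S\nabla y^{\mathsf T}$ is symmetric. Equilibrium reads
$$|z|^{-1}\partial_\phi\big((\kappa^{-1}+z_1)a\big)=\sigma e_r.$$
So $(\kappa^{-1}+z_1)a_3$ is constant on each circle $|z|=\rho$. It vanishes where $y_3$ is maximal on that circle, hence everywhere. Since $\partial_\phi y_3$ has only finitely many zeros on the circle, $a=0$, and then $\sigma=0$. By analyticity $S\equiv0$ in $T_{\rho_0}$, a contradiction. ∎
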